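# Class-Grouped Normalized Momentum without Alignment: Optimal Rates under Dynamic Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Class imbalance in federated learning (FL) can be countered by normalizing one momentum per group of classes and by tuning resampling rates during training. Park et al. (2026) combine these ideas in FedCGNM. Under an alignment assumption they state the rate $O((1+V_T)/\sqrt T)$, where $V_T$ is the variation of the sampling rates. We remove that assumption and obtain the optimal leading term $\sqrt{(1+V_T)/(KET)}$ for $K$ clients and $E$ local steps. The key fact is that a sum of two normalized vectors is a descent direction for their unnormalized sum, whatever the angle between them. When clients share their momenta, this yields convergence with the normalization fully active, even if the rates are selected after the updates have been seen. For the unmodified algorithm, we show that the published step size does not give convergence. With other parameters it attains $((1+V_T)/(KET))^{2(\mathfrak p-1)/(3\mathfrak p-2)}$ under a noise moment of any order $\mathfrak p\in(1,2]$. A lower bound for zero-respecting methods matches both rates.

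## 1 Introduction

Rare classes contribute little to the gradient of a long-tailed training loss, so they are learned late. FedCGNM (Park et al., 2026) addresses this in FL. Each client resamples its classes, splits them into $H$ groups, and moves along the sum of the normalized group momenta. A companion method, FedHOO, tunes the sampling rates during training.

The main theorem of that paper, its Theorem 3.6, has three limitations. It assumes that every momentum stays away from the corresponding gradient in angle or in length. Its rate vanishes only if $V_T=o(\sqrt T)$, and it does not improve with the number of clients. It also requires the rates to be fixed before each round, whereas FedHOO selects them afterwards.

There is a further difficulty. FedCGNM resets its momenta in each round, and the theorem takes momentum factor $\beta=1-c\eta$ for step size $\eta$. The momenta then have size $O(\eta)$. Normalization has almost no effect, and with $\eta=O(T^{-1/2})$ the stated rate is false (Proposition 4.2(a)).

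Our contributions are the following.

1. **Convergence with active normalization.** We keep the scaling $\beta=1-c\eta$ and a fixed stabilizer, and average the momenta instead of resetting them. With no condition on angles, the error is $O\big(\sqrt{(1+V_T)/(KET)}+((1+V_T)/T)^{4/5}\big)$ (Theorem 3.2). Thus $V_T=o(T)$ suffices.
2. **Rates selected in hindsight.** The same theorem lets the server keep either of two local runs per client, by any rule. This covers the selection step of FedHOO.
3. **The unmodified algorithm.** We obtain the optimal rate for FedCGNM itself, for every $H$, without alignment and without finite variance (Theorem 3.4).
4. **Sharpness.** We prove a matching lower bound, and show that a sum of three normalized momenta can move uphill indefinitely (Section 4).

## 2 Related Works

**Normalization and Gradient Balancing.** Francazi et al. (2023) introduce per-class normalization, using the fact that the bisector of two gradients decreases both losses. Their guarantees degenerate as the class gradients become opposite, which happens near any stationary point where those gradients are nonzero. CAGrad (Liu et al., 2021) preserves convergence for the average loss by constraining its direction to stay near the average gradient. Stochastic multi-objective methods with momentum target Pareto stationarity (Fernando et al., 2023; Zhao et al., 2026). Shulgin et al. (2025) remove the bias of smoothed normalization by error compensation. We prove stationarity of the training objective with no angle condition, constraint or error compensation, and know of no earlier such guarantee for an actively class-normalized method.

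**Momentum in FL.** Averaging momentum buffers is due to Yu et al. (2019), who obtain linear speedup for heterogeneous clients when $KE\lesssim T^{1/3}$. For a fixed objective our range is $KE\lesssim T^{3/5}$. Cheng et al. (2024) reach $KE\lesssim T$ with a separate server step size. Neither work treats normalization or changing objectives. Our momentum error recursion follows Cutkosky and Mehta (2020).

**Changing Objectives and Heavy Tails.** Variation budgets go back to Besbes et al. (2015). Guan et al. (2024) obtain the optimal nonconvex rate $\sqrt{(1+V_T)/T}$ for single-machine SGD with finite variance. Hallak (2026) studies a budget on gradient variation. For a fixed objective, the optimal heavy-tailed exponent is known (Zhang et al., 2020; Liu and Zhou, 2025), also with linear speedup (Armacki et al., 2026). Aggarwal (2026) treats nonstationarity and heavy tails together for convex losses. To our knowledge, Theorems 3.4 and 4.1 give the first matching nonconvex bounds in which both are present. The proof of Theorem 3.4 uses the bias–variance analysis of clipping from Zhang et al. (2020).

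## 3 Methodology

There are $K$ clients with weights $p_k\ge0$ summing to one. Put $K_*=1/\sum_kp_k^2$, which equals $K$ for equal weights. At sampling rate $r_k$, client $k$ has loss $f_k(\cdot;r_k)=\sum_{h=1}^Hf_{k,h}(\cdot;r_k)$, with one summand per group. The grouping may vary with the client and the rate. The global objective $f(x;r)=\sum_kp_kf_k(x;r_k)$ is bounded below by $f_{\inf}$.

A superscript $(t)$ on a loss means that the rates $r^{(t)}$ are used. A subscript $S\subseteq[H]$ denotes a sum over $h\in S$, as in $f_{k,S}$ or $m_S$.

Before round $t$, the server gives each client either one rate or two rates at distance at least $\omega>0$. Let $\mathcal F_t$ contain everything up to this point, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The client performs one local run per rate. The server keeps one run per client, by an arbitrary rule that may inspect all the results, and $r_k^{(t)}$ is the rate of the kept run. We call the rates *predictable* if only one rate is ever offered. This is the case analyzed by Park et al.

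Define
$$
V_T=\sum_{t=1}^{T-1}\sum_kp_k\,\mathbb E|r_k^{(t)}-r_k^{(t-1)}|,\qquad
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f^{(t)}(x^{(t)})\|^2,
$$
and $\Delta_0=\mathbb Ef^{(0)}(x^{(0)})-f_{\inf}$.

### 3.1 FedCGNM with Shared Momentum

Fix $\delta>0$ and let $\phi(z)=z/(\|z\|+\delta)$. A local run starts at $x_k^{(t,0)}=x^{(t)}$ and performs, for $i=1,\dots,E$,
$$
m_{k,h}^{(t,i)}=\beta m_{k,h}^{(t,i-1)}+(1-\beta)g_{k,h}^{(t,i)},\qquad
x_k^{(t,i)}=x_k^{(t,i-1)}-\eta\,U(m_k^{(t,i)}).
$$
Here $g_{k,h}^{(t,i)}$ is a stochastic gradient of $f_{k,h}$ at $x_k^{(t,i-1)}$, and $m_k=(m_{k,h})_h$. The server sets $x^{(t+1)}=\sum_kp_kx_k^{(t,E)}$, using the kept runs.

**FedCGNM** takes $m_k^{(t,0)}=0$ and $U(m)=\sum_h\phi(m_h)$.

**FedCGNM+** takes $m_k^{(t,0)}=m^{(t)}$, where $m^{(0)}=0$ and $m^{(t+1)}=\sum_kp_km_k^{(t,E)}$. Its direction is
$$
U(m)=\frac1H\sum_{h=1}^H\big[\phi(m_h)+\phi(m_{[H]\setminus\{h\}})\big].\tag{1}
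$$
For $H\le2$, (1) is exactly the FedCGNM direction. With the default choice $H=2$ of Park et al., the only change is that the buffers are averaged. This costs $H$ extra vectors per message. The buffers are now running averages of group gradients, so they do not shrink with $\eta$.

### 3.2 Grouping of Classes

The following inequalities explain why (1) pairs each group with its complement.

**Lemma 3.1.** *For any vectors $a,b$, the vector $v=\phi(a)+\phi(b)$ satisfies*
$$
\langle a+b,v\rangle\ge\frac{\delta\|a+b\|^2}{(\|a\|+\delta)(\|b\|+\delta)}
\qquad\text{and}\qquad
\langle a+b,v\rangle\ge\delta\|v\|^2 .
$$

Since $v=\phi(a)-\phi(-b)$, these are forms of the classical monotonicity and cocoercivity of the gradient of a smooth convex function. They involve the individual buffers only through their sizes. It is therefore enough for the *total* momentum to track $\nabla f$, and classes can be regrouped freely.

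### 3.3 Theoretical Convergence Analysis

The assumptions below hold for all $k$ and all $S\subseteq[H]$.

**Assumption A1 (Smoothness).** Each $f_{k,S}(\cdot;r_k)$ is $L$-smooth.

**Assumption A2 (Pathwise boundedness).** $\|\nabla f_{k,S}^{(t)}(x^{(t)})\|\le G$ for all $t$.

**Assumption A3 (Noise of order $\mathfrak p$).** Given $\mathcal F_t$ and the earlier steps of a run, the error $\xi_{k,S}^{(t,i)}$ of $g_{k,S}^{(t,i)}$ has mean zero and $\mathfrak p$-th moment at most $\sigma^{\mathfrak p}$, where $\sigma>0$. Given $\mathcal F_t$, different clients sample independently.

**Assumption A4 (Lipschitz dependence on the rates).** $|f(x;r)-f(x;r')|\le L_r\sum_kp_k|r_k-r_k'|$.

For $\mathfrak p=2$, these are the first four assumptions of Park et al., in the groupwise and weighted forms that their proof uses. Bounds for single groups give bounds for all $S$ after multiplication by $H$. Independence is needed only for the speedup: without it, our upper bounds hold with $K_*=1$ by Jensen's inequality. Their fifth assumption, alignment, is dropped.

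Put
$$
W=\Delta_0+L_rV_T,\qquad \kappa=1+G/\delta,\qquad M^2=(G+\delta)^2+\sigma^2/E.
$$
Let $\pi_T=0$ for predictable rates, and $\pi_T=(1+2V_T/\omega)/T$ otherwise. All proofs are in Appendix A.

**Theorem 3.2.** *Assume A1–A4 with $\mathfrak p=2$. Run FedCGNM+ with $\beta=1-c\eta$, where $c\ge4L/\delta$ and $c\eta E\le\kappa^{-2}$. For every selection rule,*
$$
\mathcal E_T\le C\kappa^2\left[\frac{\delta W}{\eta ET}+\frac{c\eta\sigma^2}{K_*}+\frac{\kappa^2M^4(c\eta E)^4}{\delta^2}+\frac{\sigma^2\pi_T}{E}\right],\tag{2}
$$
*where $C$ is an absolute constant.*

With $\eta\asymp T^{-1/2}$, which needs no knowledge of $V_T$, this is $O((1+V_T)/\sqrt T)$. A variation budget gives a better rate.

**Corollary 3.3.** *Suppose $V_T\le V\le T$, and put $\bar W=\Delta_0+L_rV$. With $c=4L/\delta$ and a suitable $\eta$,*
$$
\mathcal E_T\le C\kappa^2\sqrt{\frac{L\bar W\sigma^2}{K_*ET}}+C'\Big(\frac{1+V}{T}\Big)^{4/5},
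$$
*where $C'$ does not depend on $K,E,T$ or $V$.*

We turn to the unmodified algorithm. Let $q=\mathfrak p/(\mathfrak p-1)$ and
$$
A=\frac1E\sum_{i=1}^E(1-\beta^i),\quad \Lambda=\frac\delta A,\quad \Gamma=\frac{\eta E}{\Lambda},\quad \sigma_E=\frac{\sigma}{E^{1/q}},\quad \varsigma=\sigma_E+L\Gamma G .
$$
Here $\Gamma$ is the effective step size of a round, and $\Lambda$ is the gradient size at which normalization takes effect.

**Theorem 3.4.** *Assume A1–A4 with $\mathfrak p\in(1,2]$ and predictable rates. If $0<(1-\beta)E\le1$ and $8HL\Gamma\le1$, then FedCGNM satisfies*
$$
\mathcal E_T\le\frac{2W}{\Gamma T}+C_{\mathfrak p,H}\left[\frac{L\Gamma\varsigma^{\mathfrak p}\Lambda^{2-\mathfrak p}}{K_*}+\Big(\frac{\varsigma^{\mathfrak p}}{\Lambda^{\mathfrak p-1}}+\frac{G^2}\Lambda+L\Gamma(G+\sigma_E)\Big)^2\right].\tag{3}
$$
*Let $\bar W\ge W$ and fix the other problem parameters, including $K$ and $E$. Once $\bar W/T$ is small enough, suitable $\eta$ and $\beta$ give*
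$$
\mathcal E_T\le C_{\mathfrak p,H}\Big(\frac{L\bar W\sigma^q}{K_*ET}\Big)^{\frac{2(\mathfrak p-1)}{3\mathfrak p-2}}.\tag{4}
$$

For $\mathfrak p=2$ and $\beta=1-c\eta$ with any fixed $c>0$, we have $\Gamma\asymp\eta^2$ and $\Lambda\asymp1/\eta$. Then (3) is $O(W/(\eta^2T)+\eta^2)$. So the algorithm of Park et al., with their own coupling of $\beta$ and $\eta$, attains $O(\sqrt{(1+V)/T})$ at $\eta\asymp((1+V)/T)^{1/4}$. In this regime $\Lambda\to\infty$, and normalization acts only on unusually large gradients.

### 3.4 Resampling Strategy

FedHOO keeps the best of $2^K$ combinations of local runs. The kept noise is therefore biased and correlated across clients, and analyses based on unbiased gradients do not apply.

Our argument compares the kept run with a default run, the one whose rate is nearest to the previous rate. Each departure from the default changes that client's rate by at least $\omega/2$, so the departures can be charged to $V_T$. The resulting cost is the last term of (2). It is $O((1+V_T)/T)$ when the search tree has bounded depth, as in the implementation of Park et al. Proposition 4.2(d) shows that some separation between the offered rates is necessary.

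## 4 Worst-Case Instances

A method is *zero-respecting* if it starts at $0$ and its queries and iterates are supported on coordinates where an earlier stochastic gradient was nonzero. Both algorithms above have this property when started at $0$.

**Theorem 4.1.** *Let $L,\Delta,\sigma>0$, let $1\le J\le T$ be an integer, and suppose that*
$$
\epsilon_*:=\Big(\frac{LJ\Delta\sigma^q}{KET}\Big)^{1/(q+2)}\le\min\{\sigma,\sqrt{L\Delta}\}.
$$
*There is an instance of A1–A4 with equal weights, $G=\sqrt{2L\Delta}$, $\Delta_0\le\Delta$, $L_r=\Delta$, and a deterministic schedule with $V_T=J-1$, on which every zero-respecting method making at most $2KET$ gradient queries has $\mathcal E_T\ge\epsilon_*^2/320000$.*

Here $W\le J\Delta$ and $2/(q+2)=2(\mathfrak p-1)/(3\mathfrak p-2)$. The bound thus matches (4). It also matches the leading term of Corollary 3.3 up to the factor $\kappa^2$.

**Proposition 4.2.** *Fix $c,\delta,\eta_0>0$. In each case below there is an instance of A1–A4 with $\mathfrak p=2$ and $V_T\le1$ on which $\min_{t<T}\mathbb E\|\nabla f^{(t)}(x^{(t)})\|^2$ is bounded away from zero. Neither this bound nor the problem constants depend on $T$.*

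- *(a) FedCGNM with $\beta=1-c\eta$ and $\eta\le\eta_0/\sqrt T$. This instance also satisfies the alignment assumption.*
- *(b) FedCGNM with $K=H=2$, a fixed $\beta$, and any $\eta$.*
- *(c) FedCGNM+ with $H=3$ and $\beta=1-c\eta$, if (1) is replaced by $\sum_h\phi(m_h)$.*
- *(d) FedCGNM+ with $\beta=1-c\eta$ and $\eta=\eta_0/\sqrt T$, if the two offered rates may be $1/T$ apart.*

Part (a) contradicts the final rate in Theorem 3.6 of Park et al. Their proof treats a coefficient $D_0$ as a constant, although $D_0<A\le c\eta E$.

## 5 Conclusion

Class-grouped normalized momentum needs no alignment assumption. It achieves linear speedup and tolerates any sublinear variation budget. With shared momenta it does so while normalization remains active and rates are selected in hindsight.

Some limits remain. The tuned rates use a variation budget and the problem constants. We have not determined the best dependence on $\kappa$, or whether $c\gtrsim L/\delta$ is necessary in Theorem 3.2. The lower bound concerns the class defined by A1–A4, and a fixed number of classes may allow faster rates.

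## Appendix A: Proof

### A.1 Supplementary Lemmas

**Proof of Lemma 3.1.** Put $a'=\|a\|+\delta$ and $b'=\|b\|+\delta$. Expanding gives
$$
a'b'\langle a+b,v\rangle=\delta\|a+b\|^2+(\|a\|+\|b\|)\big(\|a\|\|b\|+\langle a,b\rangle\big).
$$
The last term is nonnegative, which proves the first inequality. Since $a+b=a'\phi(a)+b'\phi(b)$, we also have
$$
\langle a+b,v\rangle=\frac{a'+b'}2\|v\|^2+\frac{a'-b'}2\big(\|\phi(a)\|^2-\|\phi(b)\|^2\big).
$$
The last term is nonnegative because $\|\phi(z)\|$ increases with $\|z\|$. This proves the second. ∎

Let $\psi(s)=s^2/(s+\delta)$ for $s\ge0$. This function is increasing and convex, and lies between $\frac12\min\{s,s^2/\delta\}$ and $\min\{s,s^2/\delta\}$. Convexity and $\psi(2s)\le4\psi(s)$ give $\psi(s+s')\le2\psi(s)+2\psi(s')$.

**Lemma A.1.** *The map $\phi$ is $1/\delta$-Lipschitz. For any $z,d_1,\dots,d_K$ and $\bar d=\sum_kp_kd_k$,*
$$
\delta\Big\|\sum_kp_k\phi(z+d_k)-\phi(z+\bar d)\Big\|\le8\sum_kp_k\psi(\|d_k\|).
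$$

*Proof.* With $s=\|z\|$ and $\hat z=z/s$, the Jacobian is
$$
\phi'(z)=\frac I{s+\delta}-\frac{s}{(s+\delta)^2}\hat z\hat z^\top .
$$
It extends continuously to $z=0$ and has norm at most $1/\delta$. Away from $0$, its derivative in a unit direction has norm at most
$$
\frac1{(s+\delta)^2}+\frac{|\delta-s|}{(s+\delta)^3}+\frac2{(s+\delta)^2}\le\frac4{\delta^2}.
$$
Hence
$$
\|\phi(z+d)-\phi(z)-\phi'(z)d\|\le2\min\{\|d\|/\delta,\|d\|^2/\delta^2\}\le4\psi(\|d\|)/\delta .
$$
Apply this to each $d_k$ and to $\bar d$. The linear terms cancel, and $\psi(\|\bar d\|)\le\sum_kp_k\psi(\|d_k\|)$. ∎

**Lemma A.2.** *Let $X_k\ge0$ be independent with $\mathbb EX_k^2\le s^2$. Let $\chi_k\in[0,1]$ be arbitrary random variables, and put $\Pi=\sum_kp_k\chi_k$. Then*
$$
\mathbb E\Big(\sum_kp_k\chi_kX_k\Big)^2\le s^2\big(2\,\mathbb E\Pi+32/K_*\big).
$$

*Proof.* Define
$$
Q=\sup_{\lambda>0}\Big|\sum_kp_k\big[(X_k-\lambda)_+-\mathbb E(X_k-\lambda)_+\big]\Big| .
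$$
We have $\chi_kX_k\le\lambda\chi_k+(X_k-\lambda)_+$ and $\mathbb E(X_k-\lambda)_+\le s^2/(4\lambda)$. Minimizing over $\lambda$ for each outcome gives $\sum_kp_k\chi_kX_k\le s\sqrt\Pi+Q$.

Symmetrization with independent signs $\epsilon_k$ gives
$$
\mathbb EQ^2\le4\,\mathbb E\sup_\lambda\Big|\sum_k\epsilon_kp_k(X_k-\lambda)_+\Big|^2 .
$$
Condition on the $X_k$ and list them in decreasing order. The factors $(1-\lambda/X_k)_+$ are then nonincreasing and lie in $[0,1]$. By summation by parts, the supremum is at most $\max_j|\sum_{k\le j}\epsilon_kp_kX_k|^2$. Doob's inequality gives $\mathbb EQ^2\le16s^2/K_*$, and the claim follows. ∎

**Notation.** For the rest of A.1 and in A.2, we work under the hypotheses of Theorem 3.2. The letter $C$ denotes absolute constants, and $R$ denotes the bracket in (2). Put
$$
\alpha=c\eta=1-\beta,\quad\theta=\alpha E\le\kappa^{-2},\quad\gamma=\eta/\delta,\quad\bar G=G+\delta,\quad\tau^2=\theta^2\sigma^2/E .
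$$
Then $L\gamma\le\alpha/4$. Since $\|U\|\le2$, all local iterates of round $t$ lie within $2\eta E\le\delta/L$ of $x^{(t)}$. On this ball, $\|\nabla f_{k,S}^{(t)}\|\le\bar G$.

Local quantities refer to the kept runs unless stated otherwise. Let $N=ET$. For $n=tE+i$ with $1\le i\le E$, define
$$
f_n=f^{(t)},\qquad y_n=\sum_kp_kx_k^{(t,i-1)},\qquad\bar m_n=\sum_kp_km_k^{(t,i)},\qquad s_n=\bar m_{n,[H]},
$$
$$
u_n=\delta U(\bar m_n),\qquad w_n=\delta\sum_kp_kU(m_k^{(t,i)}),\qquad\rho_n=w_n-u_n,
$$
$$
\zeta_n=\sum_kp_k\nabla f_k^{(t)}(x_k^{(t,i-1)})-\nabla f_n(y_n),\qquad
\bar\xi_{n,S}=\sum_kp_k\xi_{k,S}^{(t,i)},\qquad
\nu_{n,S}=\alpha\sum_{j\le n}\beta^{n-j}\bar\xi_{j,S}.
$$
Set $s_0=0$, $\nu_{0,S}=0$ and $y_{N+1}=x^{(T)}$. Aggregation preserves the averages of both models and buffers. Hence, for every outcome and every $n$,
$$
y_{n+1}=y_n-\gamma w_n,\qquad
s_n=\beta s_{n-1}+\alpha\big(\nabla f_n(y_n)+\zeta_n+\bar\xi_{n,[H]}\big),\qquad
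\|\bar m_{n,S}\|\le\bar G+\|\nu_{n,S}\|.\tag{5}
$$
For a random sequence $a$, write $\|a\|_\star^2=N^{-1}\sum_{n=1}^N\mathbb E\|a_n\|^2$. Let $\mathcal S$ be the list of the $2H$ sets appearing in (1).

**Lemma A.3.** *For every $S$, we have $\|\nu_S\|_\star^2\le C(\sigma^2/E)(\theta/K_*+\pi_T)\le CR$.*

*Proof.* Fix $t,i,S$. For each run of client $k$, kept or not, consider the vector $\alpha\sum_{j\le i}\beta^{i-j}\xi_{k,S}^{(t,j)}$. Given $\mathcal F_t$, it is centered and has second moment at most $\tau^2$. Let $X_{k,S}^i$ be the sum of its norms over the client's runs. These variables are conditionally independent over $k$, and $\mathbb E_t(X_{k,S}^i)^2\le4\tau^2$.

Call *default* the run whose rate is nearest to $r_k^{(t-1)}$. In case of a tie, or if $t=0$, take the first run. This choice is $\mathcal F_t$-measurable. Let $\chi_k$ indicate that the other run is kept, and put $\Pi_t=\sum_kp_k\chi_k$. For $t\ge1$, the event $\chi_k=1$ forces $|r_k^{(t)}-r_k^{(t-1)}|\ge\omega/2$. Therefore $T^{-1}\sum_t\mathbb E\Pi_t\le\pi_T$.

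Let $Z^{(t,i)}$ be the $p_k$-average of the above vectors over the kept runs. The average over the default runs is centered and has second moment at most $\tau^2/K_*$. The two averages differ by at most $\sum_kp_k\chi_kX_{k,S}^i$. Cauchy–Schwarz and Lemma A.2, applied conditionally, give
$$
\|\mathbb E_tZ^{(t,i)}\|^2\le4\tau^2\,\mathbb E_t\Pi_t,\qquad
\mathbb E_t\|Z^{(t,i)}\|^2\le C\tau^2(1/K_*+\mathbb E_t\Pi_t).\tag{6}
$$

With $b=\beta^E\le1-\theta/2$, we have $\nu_{tE,S}=\sum_{l<t}b^{t-1-l}Z^{(l,E)}$. Split each $Z^{(l,E)}$ into a martingale difference and its conditional mean. Use orthogonality for the first part and Young's convolution inequality for the second. This gives
$$
\frac1T\sum_t\mathbb E\|\nu_{tE,S}\|^2\le\frac{C\tau^2(1/K_*+\pi_T)}{1-b}+\frac{C\tau^2\pi_T}{(1-b)^2}\le\frac{C\sigma^2}E\Big(\frac\theta{K_*}+\pi_T\Big).
$$
Finally, $\nu_{tE+i,S}=\beta^i\nu_{tE,S}+Z^{(t,i)}$, and (6) bounds the last term. ∎

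**Lemma A.4.** *We have $\kappa^2\|\rho\|_\star^2\le CR$ and $\|\zeta\|_\star^2\le CR$.*

*Proof.* Write $m_{k,S}^{(t,i)}=\beta^im_S^{(t)}+d_{k,S}^i$. Then $\|d_{k,S}^i\|\le\theta\bar G+X_{k,S}^i$. Lemma A.1 gives
$$
\|\rho_n\|\le\frac{16}H\sum_{S\in\mathcal S}\Big(\frac{\theta^2\bar G^2}\delta+\sum_kp_k\psi(X_{k,S}^i)\Big).
$$
The inner sum has conditional mean at most $4\tau^2/\delta$ and conditional variance at most $4\tau^2/K_*$. Hence
$$
\mathbb E\|\rho_n\|^2\le C\Big(\frac{\theta^4M^4}{\delta^2}+\frac{\theta^2\sigma^2}{K_*E}\Big).
$$
Since $\kappa^2\theta\le1$, the first claim follows.

For the second, compare each client with the common path $\tilde x^i=x^{(t)}-\eta\sum_{j\le i}U(\beta^jm^{(t)})$. The Lipschitz bound on $\phi$ gives
$$
\|x_k^{(t,i)}-\tilde x^i\|\le\frac\gamma H\sum_{j\le i}\sum_{S\in\mathcal S}\|d_{k,S}^j\| .
$$
The right side has $L^2$ norm at most $6\gamma E\theta M$. Also $\|\zeta_n\|\le2L\sum_kp_k\|x_k^{(t,i-1)}-\tilde x^{i-1}\|$. Using $L\gamma E\le\theta/4$ and $M\ge\delta$, we obtain $\mathbb E\|\zeta_n\|^2\le9\theta^4M^2\le9R$. ∎

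The buffers contain gradients of earlier objectives. The next lemma controls this using only the function-value bound A4.

**Lemma A.5.** *The error $\varepsilon_n=s_n-\nabla f_n(y_n)$ satisfies $\|\varepsilon\|_\star\le\frac14\|w\|_\star+C\sqrt R$.*

*Proof.* Put $\hat f_0=f_0=f_1$, $y_0=y_1$ and $w_0=0$. Define the $L$-smooth functions $\hat f_n=\beta\hat f_{n-1}+\alpha f_n$, and let $e_n=s_n-\nabla\hat f_n(y_n)$. By (5),
$$
e_n=\beta e_{n-1}+\beta\big(\nabla\hat f_{n-1}(y_{n-1})-\nabla\hat f_{n-1}(y_n)\big)+\alpha\big(\zeta_n+\bar\xi_{n,[H]}\big).
$$
The middle term has norm at most $\alpha\|w_{n-1}\|/4$, and $\mathbb E\|e_0\|^2\le2L\Delta_0$. Convolution with $(\alpha\beta^j)_{j\ge0}$ does not increase $\|\cdot\|_\star$. Unrolling therefore gives
$$
\|e\|_\star\le\sqrt{\frac{2L\Delta_0}{\alpha N}}+\frac14\|w\|_\star+\|\zeta\|_\star+\|\nu_{[H]}\|_\star .
$$

Next let $\Phi_n=\hat f_n-f_n$, so that $\varepsilon_n=e_n+\nabla\Phi_n(y_n)$. We have $\Phi_0=0$ and $\Phi_n=\beta(\Phi_{n-1}+f_{n-1}-f_n)$. By A4,
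$$
\sum_n\mathbb E\sup_x|\Phi_n(x)|\le L_rV_T/\alpha .
$$
Since $\Phi_n$ is $2L$-smooth, $\|\nabla\Phi_n(x)\|^2\le4L(\Phi_n(x)-\inf\Phi_n)\le8L\sup|\Phi_n|$. Thus $\|\varepsilon-e\|_\star^2\le8LL_rV_T/(\alpha N)$. The claim follows from $LW/(\alpha N)\le R$ and Lemmas A.3 and A.4. ∎

### A.2 Proof of Theorem 3.2 and Corollary 3.3

Let
$$
D_n=\langle s_n,u_n\rangle,\qquad D=\frac1N\sum_n\mathbb ED_n,\qquad Y^2=\frac1N\sum_n\mathbb E\|\nabla f_n(y_n)\|^2 .
$$
The quantity $D$ is finite because $\|u_n\|\le2\delta$. Lemma 3.1 and Jensen's inequality give $D_n\ge\|u_n\|^2$. Lemmas A.4 and A.5 then imply
$$
\|u\|_\star\le\sqrt D,\qquad\|w\|_\star\le\sqrt D+C\sqrt R,\qquad\|\varepsilon\|_\star\le\tfrac14\sqrt D+C\sqrt R.\tag{7}
$$

**(1) Bounding the gradient by $D$.** Let $b_n$ be the fraction of groups $h$ for which $\nu_{n,\{h\}}$ or $\nu_{n,[H]\setminus\{h\}}$ has norm above $\bar G$. Then $\bar G^2b_n\le H^{-1}\sum_{S\in\mathcal S}\|\nu_{n,S}\|^2$.

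For every other $h$, (5) shows that both factors in the denominator of Lemma 3.1 are at most $3\bar G=3\kappa\delta$. All groups contribute nonnegatively to $D_n$, so $(1-b_n)\|s_n\|^2\le9\kappa^2D_n$. Since $\|\nabla f_n(y_n)\|\le\bar G$,
$$
\|\nabla f_n(y_n)\|^2\le(1-b_n)\big(2\|s_n\|^2+2\|\varepsilon_n\|^2\big)+b_n\bar G^2 .
$$
Averaging, and using (7) and Lemma A.3, we get
$$
Y\le C\kappa(\sqrt D+\sqrt R).\tag{8}
$$

**(2) Bounding $D$.** Smoothness and (5) give, for every outcome,
$$
D_n\le\frac{f_n(y_n)-f_n(y_{n+1})}\gamma+\langle\varepsilon_n,u_n\rangle-\langle\nabla f_n(y_n),\rho_n\rangle+\frac{L\gamma}2\|w_n\|^2 .
$$
By A4, the function differences have expected sum at most $W$. Moreover $W/(\gamma N)\le R$ and $L\gamma\le1/4$. Hence
$$
D\le R+\|\varepsilon\|_\star\|u\|_\star+Y\|\rho\|_\star+\tfrac18\|w\|_\star^2\le\tfrac12D+C\sqrt{RD}+CR,
$$
where we used (7), (8) and $\kappa\|\rho\|_\star\le C\sqrt R$. It follows that $D\le CR$. Thus $Y^2\le C\kappa^2R$ and $\|w\|_\star^2\le CR$.

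**(3) Returning to the server iterates.** For $n$ in round $t$,
$$
L\|y_n-x^{(t)}\|\le\frac1{4E}\sum_{i=1}^E\|w_{tE+i}\| .
$$
Therefore $\mathcal E_T\le2Y^2+\frac18\|w\|_\star^2\le C\kappa^2R$, which is (2).

For the corollary, the first term of $R$ is at most $4L\bar W/(\theta T)$. Choose $\eta$ so that
$$
\theta=\min\left\{\kappa^{-2},\ \Big(\frac{L\bar WK_*E}{\sigma^2T}\Big)^{1/2},\ \Big(\frac{L\bar W\delta^2}{\kappa^2M^4T}\Big)^{1/5}\right\}.
$$
Then
$$
R\le C\left[\sqrt{\frac{L\bar W\sigma^2}{K_*ET}}+\Big(\frac{\kappa^2M^4}{\delta^2}\Big)^{1/5}\Big(\frac{L\bar W}T\Big)^{4/5}+\frac{\kappa^2L\bar W}T+\sigma^2\pi_T\right].
$$
The claim follows because $M^2\le\bar G^2+\sigma^2$ and $V\le T$. ∎

### A.3 Proof of Theorem 3.4

Here $C$ may depend on $\mathfrak p$ and $H$. Fix a round and condition on $\mathcal F_t$. Put $\alpha=1-\beta$. Since $\alpha E\le1$, we have $\alpha i/2\le1-\beta^i\le\alpha i$ for $i\le E$. Hence $\alpha E/4\le A\le\alpha E$.

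Let $P(z)=\Lambda z/(\|z\|+\Lambda)$ and $z_{k,h}^i=m_{k,h}^{(t,i)}/A$. The map $P$ is $1$-Lipschitz, and $\|P(z)\|\le\min\{\|z\|,\Lambda\}$. A local step equals $-(\Gamma/E)\sum_hP(z_{k,h}^i)$, so
$$
x^{(t+1)}=x^{(t)}-\Gamma d,\qquad d=\frac1E\sum_kp_k\sum_{i,h}P(z_{k,h}^i).
$$

**(1) Local errors.** Write $z_{k,h}^i=a_{k,h}^i+e_{k,h}^i$, where
$$
a_{k,h}^i=\frac{1-\beta^i}A\nabla f_{k,h}^{(t)}(x^{(t)}),\qquad
e_{k,h}^i=\frac\alpha A\sum_{j\le i}\beta^{i-j}\big[\xi_{k,h}^{(t,j)}+\nabla f_{k,h}^{(t)}(x_k^{(t,j-1)})-\nabla f_{k,h}^{(t)}(x^{(t)})\big].
$$
Then $\|a_{k,h}^i\|\le4G$ and $E^{-1}\sum_kp_k\sum_{i,h}a_{k,h}^i=\nabla f^{(t)}(x^{(t)})$.

Let $\bar e$ and $\bar x$ be the largest conditional $L^{\mathfrak p}$ norms of $e_{k,h}^i$ and of $x_k^{(t,i)}-x^{(t)}$. Both are finite because the steps are bounded. For martingale differences $\xi_j$ in a Hilbert space, Burkholder's (1988) inequality gives
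$$
\mathbb E\Big\|\sum_j\xi_j\Big\|^{\mathfrak p}\le C\,\mathbb E\Big(\sum_j\|\xi_j\|^2\Big)^{\mathfrak p/2}\le C\sum_j\mathbb E\|\xi_j\|^{\mathfrak p}.
$$
With $\alpha/A\le4/E$, this yields $\bar e\le C\sigma_E+4L\bar x$. The update gives $\bar x\le H\Gamma(4G+\bar e)$. Since $8HL\Gamma\le1$, we conclude that
$$
\bar e\le C\varsigma,\qquad L\bar x\le CL\Gamma(G+\sigma_E).
$$

**(2) Bias and variance.** Suppress the indices. We have $\|\mathbb E_te\|\le4L\bar x$ and
$$
\|P(z)-z\|=\frac{\|z\|^2}{\|z\|+\Lambda}\le\frac{32G^2}\Lambda+\frac{2\|e\|^{\mathfrak p}}{\Lambda^{\mathfrak p-1}} .
$$
Thus $B=\|\mathbb E_td-\nabla f^{(t)}(x^{(t)})\|$ satisfies
$$
B\le C\big(\varsigma^{\mathfrak p}\Lambda^{1-\mathfrak p}+G^2/\Lambda+L\Gamma(G+\sigma_E)\big).
$$
Next, $\|P(z)-P(a)\|^2\le\|e\|^{\mathfrak p}(2\Lambda)^{2-\mathfrak p}$, and $P(a)$ is $\mathcal F_t$-measurable. Independence of the clients gives
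$$
\mathbb E_t\|d-\mathbb E_td\|^2\le C\varsigma^{\mathfrak p}\Lambda^{2-\mathfrak p}/K_* .
$$

**(3) Descent.** Since $L\Gamma\le1$,
$$
\mathbb E_tf^{(t)}(x^{(t+1)})\le f^{(t)}(x^{(t)})-\frac\Gamma2\|\nabla f^{(t)}(x^{(t)})\|^2+\frac\Gamma2B^2+\frac{L\Gamma^2}2\mathbb E_t\|d-\mathbb E_td\|^2 .
$$
Summing over $t$ and using A4 proves (3).

**(4) Parameters.** Take
$$
\epsilon=\Big(\frac{L\bar W\sigma_E^q}{K_*T}\Big)^{1/(q+2)},\qquad\Gamma=\frac{\bar W}{T\epsilon^2},\qquad\Lambda_0=\sigma_E^q\epsilon^{1-q},\qquad\Lambda=\Lambda_0+\frac{G^2}\epsilon .
$$
Then $L\Gamma=K_*(\epsilon/\sigma_E)^q=o(\epsilon)$ as $\epsilon\to0$. For small $\epsilon$ we therefore have $8HL\Gamma\le1$, $\varsigma\le2\sigma_E$ and $\delta/\Lambda\le1/4$. By continuity, some $\alpha\in(0,1/E]$ gives $A=\delta/\Lambda$. Set $\eta=\Gamma\Lambda/E$.

Since $\sigma_E^{\mathfrak p}\Lambda_0^{1-\mathfrak p}=\epsilon$, the squared term in (3) is at most $C\epsilon^2$. For small $\epsilon$ we also have $\Lambda^{2-\mathfrak p}\le2\Lambda_0^{2-\mathfrak p}$. This is trivial for $\mathfrak p=2$ and follows from $q>2$ otherwise. The variance term is thus at most $CL\Gamma\Lambda_0\epsilon/K_*=C\epsilon^2$. The first term is at most $2\epsilon^2$, which proves (4). ∎

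### A.4 Proof of Theorem 4.1

We use $J$ copies of the chain function $F_d:\mathbb R^d\to\mathbb R$ of Carmon et al. (2020), with an oracle of the type introduced by Arjevani et al. (2023). Let $\operatorname{prog}(x)$ be the index of the last nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. By Lemma 2 of Arjevani et al.:

- $F_d$ is $152$-smooth and $\|\nabla F_d\|_\infty\le23$;
- $\operatorname{prog}(\nabla F_d(x))\le\operatorname{prog}(x)+1$;
- $\|\nabla F_d(x)\|>1$ whenever $x_d=0$.

By its definition (their equations (15)–(16)), $F_d$ is a sum of $d$ terms of absolute value at most $e\sqrt{2\pi e}<12$.

Put $\epsilon=\epsilon_*/400$ and $d=\lfloor L\Delta/(3648\epsilon^2)\rfloor\ge L\Delta/(7296\epsilon^2)$. The function
$$
F(x)=\frac{152\epsilon^2}LF_d\Big(\frac{Lx}{152\epsilon}\Big)
$$
is $L$-smooth and satisfies $|F|\le\Delta/2$.

The oracle returns $\nabla F(x)$ with coordinate $\operatorname{prog}(x)+1$, if it exists, multiplied by $Z/\varpi$. Here $Z$ is a fresh Bernoulli variable with mean $\varpi=(46\epsilon/\sigma)^q\le1$. The oracle is unbiased, and its error has $\mathfrak p$-th moment at most $2(23\epsilon)^{\mathfrak p}\varpi^{1-\mathfrak p}\le\sigma^{\mathfrak p}$.

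Split $x\in\mathbb R^{dJ}$ into blocks $x_{[0]},\dots,x_{[J-1]}$. At an integer rate $j<J$, every client has loss $F(x_{[j]})$, assigned to a single group. Interpolate the losses and oracles linearly between integer rates, and keep them constant beyond $J-1$. All losses are $L$-smooth with values in $[-\Delta/2,\Delta/2]$, so A1–A4 hold with the stated constants. The schedule $r_k^{(t)}=\lfloor tJ/T\rfloor$ has $V_T=J-1$ and uses each block for at most $2T/J$ rounds.

For each block, record the largest index at which a returned gradient has been nonzero. A query can raise these indices only if $Z=1$, and then by one in each of at most two blocks. The expected number of blocks whose index ever reaches $d$ is therefore at most
$$
\frac{4KET\varpi}d\le\frac{4\cdot7296\cdot46^q}{400^{q+2}}\,J\le\frac J4 .
$$
In expectation, these blocks account for at most $T/2$ rounds. In every other round, the last coordinate of the active block is zero and the gradient norm exceeds $\epsilon$. Hence $\mathcal E_T\ge\epsilon^2/2$. ∎

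### A.5 Proof of Proposition 4.2

In all four instances $E=1$, and the losses do not depend on the rates.

**(a)** Take $K=H=1$ and $f(x)=\log(1+e^{x_1})$ on $\mathbb R^2$. The noise is $(0,\pm1)$ with equal probabilities. The cosine between the gradient and the momentum is at most $1/\sqrt2$, so the alignment assumption holds. Each round changes $x_1$ by at most $c\eta^2/\delta$. Starting from $x_1=c\eta_0^2/\delta$, we have $x_1\ge0$, and hence $\|\nabla f\|^2\ge1/4$, in all $T$ rounds.

For the remaining parts, let $F:\mathbb R\to\mathbb R$ be smooth and bounded below, with $|F'|\le\epsilon$ everywhere and $F'=-\epsilon$ on $(-\infty,0]$. Its smoothness constant can be taken as small as we wish. For $a>0$ and $\lambda=\delta/a$,
$$
2\phi(a)-\phi((2+\epsilon)a)=\frac{2+\epsilon-\epsilon\lambda}{(1+\lambda)(2+\epsilon+\lambda)}>0\qquad\text{if }\epsilon\lambda\le2.\tag{9}
$$

**(b)** Use two equally weighted clients and exact gradients. The first client has group losses $x$ and $x$, and the second has $F(x)-2x$ and $0$. Thus $f=F/2$. Take $\epsilon=(1-\beta)/\delta$ and $x^{(0)}=0$. By (9) with $a=1-\beta$, every round moves to the left. So $|f'(x^{(t)})|=\epsilon/2$ for all $t$.

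**(c)** Use one client with exact gradients and group losses $x$, $x$ and $F(x)-2x$. Take $\epsilon=1/\delta$ and $x^{(0)}=-3/c$. While the iterates are nonpositive, the direction at step $n$ is the left side of (9) with $a=1-\beta^n$. The steps with $n<1/(c\eta)$ move at most $3/c$ in total. Afterwards $a\ge1/2$, and every step moves to the left. So $|f'(x^{(t)})|=\epsilon$ for all $t$.

**(d)** Take $K=H=1$, $f=F$ and $\epsilon=1/2$. Offer the rates $0$ and $1/T$ in every round, so that $V_T\le1$. The two runs have independent uniform $\pm1$ noise, and the server keeps the one with the larger noise.

Consider the auxiliary process in which $F'\equiv-1/2$. It agrees with the true process until that process leaves $(-\infty,0]$. Its kept gradients $g_n$ are independent and centered, with variance at most $1$. Hence its momenta satisfy $\mathbb Em_n^2\le c\eta$. Each partial sum of the $m_n$ is a convex combination of $0$ and partial sums of the $g_n$. Also $|\phi(m)-m/\delta|\le m^2/\delta^2$. Doob's inequality therefore gives
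$$
\mathbb E\max_{t\le T}|x^{(t)}-x^{(0)}|\le\frac{2\eta_0}\delta+\frac{c\eta_0^2}{\delta^2}=:B .
$$
Start at $x^{(0)}=-2B$. By Markov's inequality, the process stays nonpositive with probability at least $1/2$. So $\mathbb E|f'(x^{(t)})|^2\ge1/8$ for every $t<T$. ∎
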